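# Actively Learning Conjunctive Queries under DL-Lite Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that all conjunctive queries (CQs) are learnable in polynomial time from membership and equivalence queries under $\textit{DL-Lite}^{\mathcal F}_{\mathrm{horn}}$ ontologies, with the usual standard names assumption. This dialect has conjunction, disjointness and unrestricted functionality assertions, but no role inclusions. The result answers a question of Funk, Jung, and Lutz, whose algorithms for DL-Lite are limited to $\mathcal{ELI}$ queries (ELIQs). If the target is an ELIQ, then ELIQs suffice as hypotheses. Role inclusions must be excluded: we give a fixed $\textit{DL-Lite}^{\mathcal H}$ ontology under which connected unary CQs are not even polynomial query learnable. Our main tool is a procedure that uses membership queries to find, for two positive examples, a small common generalization that is still positive.

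## 1 Introduction

Writing a query over an ontology requires knowledge of both logic and the application domain. Angluin's framework of exact learning [1] models the situation in which a learner has the former and an oracle has the latter. Both know an ontology $\mathcal O$, a finite signature $\Sigma$ that includes the symbols of $\mathcal O$, and the arity of a target query $q_T$ over $\Sigma$.

A *membership query* asks whether $\mathcal A,\mathcal O\models q_T(\bar a)$ for an ABox $\mathcal A$ and a tuple $\bar a$. An *equivalence query* asks whether a hypothesis $q_H$ is equivalent to $q_T$ under $\mathcal O$. If it is not, the oracle returns some $(\mathcal A,\bar a)$ on which the two disagree. A class is *polynomial time learnable* if a deterministic learner identifies every target up to equivalence, and the time spent is at every moment polynomial in $\|q_T\|$, $\|\mathcal O\|$, $|\Sigma|$, and the size of the largest counterexample seen so far. For *polynomial query learnability*, only the total size of the queries must obey this bound.

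Funk, Jung, and Lutz [7] proved that ELIQs, the tree-shaped unary CQs, are polynomial time learnable under basic DL-Lite ontologies with membership queries and one equivalence query. They asked whether all CQs can be learned when both kinds of queries are freely available. Later work extended the ontology language but kept the query class:

- The result was carried over to role inclusions ($\textit{DL-Lite}^{\mathcal H}$) and to a restricted form of functionality in [9]. There it is also shown that membership queries alone do not suffice under unrestricted functionality.
- With both kinds of queries, ELIQs are polynomial time learnable under a restriction of $\textit{DL-Lite}^{\mathcal F}_{\mathrm{horn}}$ [10].

Beyond ELIQs, algorithms are known for all CQs without ontologies [4] and for chordal symmetry-free CQs under $\mathcal{EL}^r$ ontologies [8]; see also the thesis [6]. To our knowledge, the question about CQs has remained open even for basic DL-Lite.

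Our main result (Theorem 3) is that *all CQs are polynomial time learnable under $\textit{DL-Lite}^{\mathcal F}_{\mathrm{horn}}$ ontologies with membership and equivalence queries*. Targets may be cyclic, disconnected, and of any arity. Functionality is unrestricted, so the ontology may lack finite models. For ELIQ targets we need only ELIQ hypotheses, which removes the restriction made in [10]. Unlike the algorithm in [7], ours poses polynomially many equivalence queries. For CQs, no constant number is enough (Theorem 2).

We also show that *the result fails for role inclusions* (Theorem 4). The lower bound is unconditional and holds for one fixed $\textit{DL-Lite}^{\mathcal H}$ ontology, although ELIQs are polynomial time learnable in that dialect [9].

Our learner follows the product-and-minimize scheme of [4]. The obstacle is that the product of two universal models is infinite and may grow exponentially with the distance from the ABox. As in [8], we unravel it lazily and minimize in between. The compact models used there create spurious cycles and violate functionality. We replace them with finite quotients of a free group, using the fingerprints of Lipton and Zalcstein [15]. Proofs not given in the main text are in the appendix.

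## 2 Preliminaries

**Ontologies and ABoxes.** All symbols are from $\Sigma$. A *role* is a role name $r$ or its inverse $r^-$, and $r^-(a,b)$ means $r(b,a)$. A *basic concept* is $\top$, a concept name, or $\exists R$ with $R$ a role. A $\textit{DL-Lite}^{\mathcal F}_{\mathrm{horn}}$ *ontology* [2] is a finite set of statements
$$B_1\sqcap\dots\sqcap B_k\sqsubseteq B,\qquad B_1\sqcap\dots\sqcap B_k\sqsubseteq\bot,\qquad R\sqcap S\sqsubseteq\bot,\qquad \mathsf{func}(R)$$
with $B,B_i$ basic concepts and $R,S$ roles. Until Section 5, $\mathcal O$ is such an ontology. The semantics is the usual one, with standard names as in [7,9].

An *ABox* is a finite set of assertions $B(a)$ and $r(a,b)$. Assertions $\exists R(a)$ are only a convenience. Before an ABox goes to the oracle, such an assertion is dropped if $a$ has an $R$-successor, and is otherwise replaced by $R(a,b)$ with $b$ fresh. This preserves the universal model defined below up to isomorphism. We write $\uplus$ for disjoint union.

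**Queries and Homomorphisms.** A *CQ* $q(\bar x)$ is a finite set of atoms $A(x)$, $\top(x)$, and $r(x,y)$ with a tuple $\bar x$ of answer variables, which may be empty or contain repetitions. An *ELIQ* is a connected unary CQ without cycles, where loops and parallel atoms count as cycles. An *example* is a pair $(\mathcal A,\bar a)$, and we identify examples with CQs. Homomorphisms, written $\to$, preserve basic concepts, roles, and answer tuples. We write $q\subseteq_{\mathcal O}q'$ for containment under $\mathcal O$.

An example is *positive* if $\mathcal A$ is satisfiable w.r.t. $\mathcal O$ and $\mathcal A,\mathcal O\models q_T(\bar a)$. Throughout, $n$ is the number of variables of $q_T$. The learner does not know $n$.

**Universal Model.** The *closure* of a set of basic concepts is its least superset that contains $\top$ and is closed under the inclusions of $\mathcal O$ without $\bot$. Let $\tau_R$ be the closure of $\{\exists R\}$. The *type* $\mathsf{tp}(a)$ of an individual of $\mathcal A$ is the closure of all $B$ with $B(a)\in\mathcal A$ and all $\exists R$ with $R(a,b)\in \mathcal A$ for some $b$.

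The elements of $\mathcal U_{\mathcal A}$ are the sequences $aR_1\cdots R_k$, $k\ge0$, such that

- if $k\ge1$, then $\exists R_1\in\mathsf{tp}(a)$ and $a$ has no $R_1$-successor in $\mathcal A$;
- $\exists R_{i+1}\in\tau_{R_i^-}$ and $R_{i+1}\ne R_i^-$ for $1\le i<k$.

We call $a$ the *root* and $R_1\cdots R_k$ the *word* of the element, and set $\mathsf{tp}(tR)=\tau_{R^-}$. The edges of $\mathcal U_{\mathcal A}$ are those of $\mathcal A$ and all $R(t,tR)$. Concept names are interpreted according to types. The following is standard.

**Lemma 1.** *Let $\mathcal A$ be satisfiable w.r.t. $\mathcal O$.*

1. *$\mathcal U_{\mathcal A}$ is a model of $\mathcal A$ and $\mathcal O$ in which each element satisfies exactly the basic concepts in its type.*
2. *Every homomorphism from $\mathcal A$ to a model of $\mathcal O$ extends to $\mathcal U_{\mathcal A}$.*
3. *$\mathcal A,\mathcal O\models q(\bar a)$ iff $q\to(\mathcal U_{\mathcal A},\bar a)$ iff $(\mathcal A,\bar a)\subseteq_{\mathcal O}q$.*

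An ABox is *saturated* if it contains $B(a)$ whenever $B\in\mathsf{tp}(a)$. We use the following test.

> **(S)** A saturated ABox is satisfiable if its role assertions respect functionality and role disjointness, and each of its types is contained in the type of some element of a model of $\mathcal O$.

Indeed, the tree below each individual then maps to a model of $\mathcal O$ and so violates no disjointness constraint. Moreover, the trees never give an element a second $R$-successor.

The direct product of two models of $\mathcal O$ is a model, and the type of a pair is the intersection of the two types. For a finite set $Y$ of elements of a model $\mathcal I$, let $\mathcal I|_Y$ be the ABox of all assertions about $Y$ that are true in $\mathcal I$. It is saturated and satisfiable.

**Anchoring and Minimizing.** For satisfiable $\mathcal A$, let $\mathcal Z_{\mathcal A}$ be the saturation of the ABox that has one isolated individual and, for each role name $r$ that is nonempty in $\mathcal U_{\mathcal A}$, one $r$-edge between two fresh individuals. It is satisfiable by (S), and $\mathcal Z_{\mathcal A}\to\mathcal U_{\mathcal A}$. A homomorphism into a universal model is *anchored* if the image of every connected component contains an individual.

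**Lemma 2.** *If a connected CQ has a homomorphism to $\mathcal U_{\mathcal A}$ that is not anchored, then it has an anchored homomorphism to $\mathcal U_{\mathcal Z_{\mathcal A}}$.*

Let $(\mathcal A,\bar a)$ be saturated and positive, and let $Y$ be a nonempty set of individuals that includes $\bar a$. The subroutine $\mathsf{minimize}(\mathcal A,Y)$ visits each individual outside $Y$ once. It deletes that individual if a membership query shows that the example stays positive.

**Lemma 3.** *The result $\mathcal B$ of $\mathsf{minimize}(\mathcal A,Y)$ is saturated and positive, and deleting any individual outside $Y$ destroys positivity. For every $h:q_T\to\mathcal U_{\mathcal B}$, each individual outside $Y$ is the root of some $h(x)$. In particular, there are at most $n$ such individuals.*

**Walks.** Let $\mathbb F$ be the free group on the role names, with $r^-$ as the inverse of $r$ and neutral element $\varepsilon$. We identify its elements with reduced words. The words of elements of $\mathcal U_{\mathcal A}$ are reduced. The *label* of a walk $R_1(x_0,x_1),\dots,R_k(x_{k-1},x_k)$ is the product $R_1\cdots R_k\in\mathbb F$.

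A structure is *balanced* if all its closed walks have label $\varepsilon$. Equivalently, it has a *potential*, that is, a map $\varphi$ into $\mathbb F$ with $\varphi(y)=\varphi(x)R$ for all edges $R(x,y)$. On a connected structure, potentials are unique up to left multiplication. A spanning tree argument shows that an unbalanced structure with at most $n$ elements has a closed walk of length at most $2n$ whose label is not $\varepsilon$.

## 3 Merging Examples in Polynomial Time

We first show how to replace the infinite product of two universal models by a small example.

**Definition 1.** A *merger* of positive examples $(\mathcal A_1,\bar a_1)$ and $(\mathcal A_2,\bar a_2)$ is a saturated positive example that has a homomorphism to $(\mathcal U_{\mathcal A_i},\bar a_i)$ for $i=1,2$.

**Theorem 1.** *Let $\mathcal O$ be a $\textit{DL-Lite}^{\mathcal F}_{\mathrm{horn}}$ ontology and $q_T$ a CQ. Using membership queries, a merger of two positive examples can be computed in time polynomial in their sizes, $\|\mathcal O\|$, $|\Sigma|$, and $\|q_T\|$.*

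Let $\mathcal Z_i=\mathcal Z_{\mathcal A_i}$. We may assume that $\mathcal A_i$ is saturated and contains a disjoint copy of $\mathcal Z_i$. Put $\mathcal U_i=\mathcal U_{\mathcal A_i}$, and let $\bar a$ be the tuple of pairs formed from $\bar a_1$ and $\bar a_2$. This is the answer tuple of all examples constructed below. We need small quotients of $\mathbb F$, obtained as in [15].

**Lemma 4.** *For each prime $p$, one can compute in time polynomial in $p$ and $|\Sigma|$ a group homomorphism $\eta_p$ from $\mathbb F$ to $G_p=\mathrm{SL}_2(\mathbb Z/p\mathbb Z)$, such that every $w\neq\varepsilon$ satisfies $\eta_p(w)=1$ for at most $(4|\Sigma|+2)|w|$ primes.*

The procedure $\mathsf{merge}$ makes attempts $N=1,2,\dots$ until one succeeds. Attempt $N$ uses the $N$-th prime $p$, and we write $\eta=\eta_p$. It fails at once unless $\eta$ is injective on the set consisting of $\varepsilon$ and all roles. It also fails if an example that is to be minimized is not positive.

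An attempt has two phases. Call a connected component of $q_T$ *floating* if it is balanced and has no answer variable. The first phase deals with the non-floating components and the second with the floating ones.

**The first phase.** Let $W\ni\varepsilon$ be a finite prefix-closed set of reduced words. An element of $\mathcal U_i$ is *known* if its word is in $W$. An *exit* is an element $awR$ with $w\in W$ and $wR\notin W$. The edge-labeled graph $\mathcal C_i$ consists of the known elements of $\mathcal U_i$, the edges between them, and a *cloud* for every exit $t=awR$. The cloud has

- the vertices $(t,g)$ for $g\in G_p\setminus\{\eta(w)\}$;
- an $S$-edge from $(t,g)$ to $(t,g\,\eta(S))$ whenever both vertices exist and $S$ is nonempty in $\mathcal U_i$;
- one attaching $R$-edge from $aw$ to $(t,\eta(wR))$.

Cloud vertices are not known. Every vertex of $\mathcal C_i$ that is not an individual has at most one $S$-successor for each role $S$.

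The ABox $\mathcal D_W$ is a typed product of $\mathcal C_1$ and $\mathcal C_2$. Its individuals are the triples $(d_1,d_2,\tau)$, with $d_i$ a vertex of $\mathcal C_i$, of the following two kinds:

1. Some $d_i$ is known, and $\tau$ is the intersection of the types of the known $d_i$. Such a triple *admits* every role.
2. No $d_i$ is known, and $\tau=\tau_R$ for a role $R$ that is nonempty in $\mathcal U_1$. Such a triple *admits* the roles $S$ with $\tau_S=\tau$.

The concept assertions about a triple are given by $\tau$. There is an $R$-edge from $e$ to $e'$ if there is one in both coordinates, $e$ admits $R$, and $e'$ admits $R^-$. The triples with two known coordinates induce an ABox $\mathcal E_W$, which we identify with the restriction of $\mathcal U_1\times\mathcal U_2$ to pairs of known elements.

The phase starts with $W=\{\varepsilon\}$ and performs the following round $N$ times.

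> Compute $\mathsf{minimize}(\mathcal D_W,\mathsf{ind}(\mathcal E_W))$. For each cloud vertex $(t,g)$ that is a coordinate of a surviving individual, add the word of $t$ to $W$.

Each round rebuilds $\mathcal D_W$ from scratch. By Lemma 3, it adds at most $2n$ words. The result of the phase is $\mathcal E=\mathcal E_W$ for the final $W$.

Clouds allow spurious matches, so many of the added words may be useless. However, as long as a non-floating component has no match in $\mathcal U_{\mathcal E_W}$, some added word belongs to a set of polynomial size that depends only on $q_T$. This argument needs $p$ to be *suitable*, a notion defined in Appendix B. All but polynomially many primes are suitable.

**Lemma 5.** *$\mathcal D_W$ is saturated and satisfiable. If $p$ is suitable, then it is positive.*

**Lemma 6.** *If $p$ is suitable and $N>2n\|q_T\|$, then every non-floating component of $q_T$ maps to $\mathcal U_{\mathcal E}$, with its answer variables placed as prescribed by $\bar a$.*

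**The second phase.** For a saturated ABox $\mathcal F$ and a prime $p'$, the *cover* $\mathcal F\times G_{p'}$ has an individual $(a,g)$ of type $\mathsf{tp}(a)$ for all $a\in\mathsf{ind}(\mathcal F)$ and $g\in G_{p'}$. It has an $R$-edge from $(a,g)$ to $(b,g\,\eta_{p'}(R))$ whenever $R(a,b)\in\mathcal F$.

For $i=1,2$, start with $\mathcal F_i=\mathcal A_i$. For each of the first $N$ primes $p'$ in turn, replace $\mathcal F_i$ by the part of the cover that survives
$$\mathsf{minimize}\bigl(\mathcal E\uplus(\mathcal F_i\times G_{p'}),\ \mathsf{ind}(\mathcal E)\bigr).$$
The attempt fails unless both final $\mathcal F_i$ are balanced.

Put $\mathcal F_i'=\mathcal F_i\uplus\mathcal Z_i$ and let $L_i$ be the set of labels of walks in $\mathcal F_i'$. By balance, $|L_i|\le|\mathsf{ind}(\mathcal F_i')|^2$. Let $W'$ consist of all prefixes of the elements of $L_1L_2\subseteq\mathbb F$ and of their inverses. Let $\mathcal E'$ be the restriction of $\mathcal U_{\mathcal F_1'}\times\mathcal U_{\mathcal F_2'}$ to the pairs whose words are both in $W'$. The attempt returns $\mathcal E\uplus\mathcal E'$ if this is positive, and fails otherwise.

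**Lemma 7.** *If the conclusion of Lemma 6 holds and $N>2n(4|\Sigma|+2)$, then the second phase does not fail.*

Any returned example is a merger, since $\mathcal E\to\mathcal U_i$ and $\mathcal E'\to\mathcal U_{\mathcal F_i'}\to\mathcal U_i$. By Lemma 3 and since $|G_p|<p^3$, attempt $N$ takes time polynomial in $N$, $n$, and the input. By Lemmas 5 to 7, some attempt with polynomially bounded $N$ succeeds. This proves Theorem 1.

## 4 Learning CQs

We first note that the single equivalence query of [7] cannot be retained. That membership queries alone are insufficient is known from [3].

**Theorem 2.** *No algorithm learns CQs with membership queries and a constant number of equivalence queries, even under the empty ontology and with unlimited time.*

The following is our main result.

**Theorem 3.** *Under $\textit{DL-Lite}^{\mathcal F}_{\mathrm{horn}}$ ontologies, using membership and equivalence queries,*

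1. *CQs are polynomial time learnable;*
2. *ELIQs are polynomial time learnable with ELIQs as the only hypotheses.*

For Point 1, the learner first poses an equivalence query with the one-variable CQ that contains all atoms over $\Sigma$, its variable repeated to match the arity. This CQ is contained in $q_T$. So either we are done, or we obtain a positive example and run Algorithm 1. Symbols outside $\Sigma$ are removed from all counterexamples.

> **Algorithm 1.** Learning CQs under $\textit{DL-Lite}^{\mathcal F}_{\mathrm{horn}}$ ontologies
>
> **Input:** $\mathcal O$, $\Sigma$, and a saturated positive example $(\mathcal A,\bar a)$
>
> **Output:** a CQ that is equivalent to $q_T$ under $\mathcal O$
>
> 1. Set $q_H:=\mathsf{minimize}(\mathcal A\uplus\mathcal Z_{\mathcal A},\ \mathsf{ind}(\mathcal Z_{\mathcal A})\cup\bar a)$.
> 2. Pose an equivalence query with $q_H$. If the answer is "yes", return $q_H$.
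> 3. Let $(\mathcal A',\bar a')$ be the counterexample. Set $(\mathcal A,\bar a):=\mathsf{merge}(q_H,(\mathcal A',\bar a'))$ and go to Step 1.

Every hypothesis is a positive example, so $q_H\subseteq_{\mathcal O}q_T$ by Lemma 1. Hence every counterexample is a positive example and Theorem 1 applies. By Lemma 3, hypotheses have size polynomial in $\|q_T\|$ and $|\Sigma|$. It remains to bound the number of iterations, for which we adapt the counting argument of [7].

**Lemma 8.** *Algorithm 1 stops after $O((|\Sigma|+1)^2(n+1)^3)$ iterations.*

For Point 2, we omit $\mathcal Z_{\mathcal A}$ in Step 1 and remove cycles by doubling, as in [3,7]. While $q_H$ has a cycle, choose a role assertion on it and take two copies of $q_H$. Redirect both copies of the chosen assertion so that they lead into the other copy of $q_H$. Take one copy of the answer individual as the new answer individual, and minimize again.

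**Lemma 9.** *If $q_T$ is an ELIQ, then in polynomial time and with at most one equivalence query, posed with an ELIQ, one can identify $q_T$ or find a positive example. From such an example, the modified algorithm learns $q_T$ in polynomial time and uses only ELIQs as hypotheses.*

This completes the proof of Theorem 3.

## 5 Adding Role Inclusions

A $\textit{DL-Lite}^{\mathcal H}$ ontology may contain inclusions $B_1\sqsubseteq B_2$ and role inclusions $R\sqsubseteq S$. We need no other kind of statement.

**Theorem 4.** *There is a fixed $\textit{DL-Lite}^{\mathcal H}$ ontology $\mathcal O^*$ under which connected unary CQs are not polynomial query learnable with membership and equivalence queries, even if all CQs are admitted as hypotheses.*

The signature $\Sigma$ grows polynomially with the targets. The proof has two steps. We first construct a random CQ that behaves like a disjunction on any given small ABox. We then use it to build targets for which small, uninformative counterexamples are always available. The second step is needed because large counterexamples would enlarge the learner's budget.

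**The ontology.** We write $A\sqsubseteq\exists(R\sqcap S).B$ for the statements $A\sqsubseteq\exists p$, $p\sqsubseteq R$, $p\sqsubseteq S$, $\exists p^-\sqsubseteq B$, and $\exists p^-\sqsubseteq\mathsf{An}$. Here $p$ is a fresh role name and $\mathsf{An}$ is a fixed concept name. We read $A\sqsubseteq\exists R.B$ in the same way. The ontology $\mathcal O^*$ consists of $T\sqsubseteq\exists r.T'$, $T'\sqsubseteq\exists r.P_0$, and, for $j\in\{0,1\}$,
$$P_j\sqsubseteq L_j,\quad P_j\sqsubseteq\exists(r\sqcap s^-).P_{1-j},\quad P_j\sqsubseteq\exists r.P_j',\quad P_j'\sqsubseteq P_j,\quad P_j'\sqsubseteq\exists(r\sqcap s).\top .$$

In this section and Appendix D, $\mathcal U_{\mathcal A}$ is the usual chase, which fires each inclusion $A\sqsubseteq\exists p$ once at every element that satisfies $A$. Points 2 and 3 of Lemma 1 hold for it. Every element gets at most eight fresh children, all of which satisfy $\mathsf{An}$.

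Bit strings are encoded as branches, an idea also used in [13]. The tree generated by $T$ has a node for each bit string $x$, at depth $|x|+2$. This node satisfies $L_j$ exactly when $j$ is the parity $\mathrm{par}(x)$ of $x$. The only $s$-successor of a node $x1$ is its parent, and the only $s$-successor of a node $x0$ is an additional leaf child.

**Simulating a disjunction.** Let $m$ be a large multiple of $6$. For $1\le i\le m$, let $\pi_i$ be the path query $(r^-)^{m-i}\,s\,(r^-)^{i+1}$. Let $\sigma$ consist of $m^3$ strings from $\{0,1\}^m$ of each parity, drawn uniformly and independently. Define
$$\begin{aligned}
\Gamma_j(v,c_1,\dots,c_m)&=\exists y\,\bigl(r^{m+2}(v,y)\wedge L_j(y)\wedge\textstyle\bigwedge_i\pi_i(y,c_i)\bigr),\\
\Theta(v)&=\exists\bar c\,\bigl(\Gamma_0(v,\bar c)\wedge\Gamma_1(v,\bar c)\bigr),\\
\Lambda(v)&=\exists y\,\bigl(r^{m+2}(v,y)\wedge\mathsf{An}(y)\bigr),\\
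S_\sigma(v)&=\exists(c_{i,b})_{i,b}\ \textstyle\bigwedge_{x\in\sigma}\Gamma_{\mathrm{par}(x)}(v,c_{1,x_1},\dots,c_{m,x_m}).
\end{aligned}$$

A *table* consists of *cells*, *ports*, and *records*, where a record $\rho$ assigns a nonempty set $\rho(o)$ of cells to every port $o$. We view a table as a CQ with answer variable $x_0$ and atoms $e(x_0,\rho)$ and $e_o(\rho,c)$ for $c\in\rho(o)$. The role names $e$ and $e_o$ do not occur in $\mathcal O^*$. We write singletons without braces. The following CQs are based on tables with three ports.

- $\beta_0$ has the records $(\theta,u,u')$, $(\theta,\theta,t)$, $(t,t,t)$ and the conjuncts $\Theta(\theta)$, $T(t)$, $\Lambda(u)$, $\Lambda(u')$.
- $\beta_1$ has the records $(\theta,t,\theta)$, $(\theta,\theta,t)$, $(t,t,t)$ and the conjuncts $\Theta(\theta)$, $T(t)$.
- $\delta_\sigma$ has the nine records obtained by pairing a record of $\beta_0$ with a record of $\beta_1$ port by port. It requires $\Theta$ at $(\theta,\theta)$, $T$ at $(t,t)$, $\Lambda$ at $(u,t)$ and $(u',t)$, and $S_\sigma$ at $(\theta,t)$ and $(t,\theta)$.

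Call an ABox *small* if it has at most $2^{m/2-3}$ individuals.

**Lemma 10.** *Under $\mathcal O^*$ and for sufficiently large $m$:*

1. *neither of $\beta_0,\beta_1$ is contained in the other;*
2. *both are contained in $\delta_\sigma$, for every $\sigma$;*
3. *for each small ABox, with probability at least $1-2^{-m}$, every answer to $\delta_\sigma$ is an answer to $\beta_0$ or to $\beta_1$.*

**The targets.** Gallager [11] proved that there is an $\alpha>0$ such that, for all sufficiently large multiples $m$ of $6$, some linear code $C\subseteq\{0,1\}^m$ of minimum distance at least $\alpha m$ is defined by $m/2$ parity checks on six bits each. Fix such a code. It has dimension at least $m/2$ and contains $1^m$. Put $k=m/3$.

A *position* is a pair $p=(j,i)\in\mathbb Z_k\times\{1,\dots,m\}$. It lies in *block* $j$ and *column* $i$, and $p+g$ denotes $(j+g,i)$. A *labeling* $y$ assigns a bit to every position. It is *valid* if one block is a word of $C$ and all other blocks are $1^m$. A *defect* is a partial labeling $\xi$ of one of two kinds:

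- an assignment to the six positions of a check, within one block, that violates this check;
- two zeros in different blocks.

A labeling is valid iff it extends no defect. A *flag* is a pair $(\xi,p)$ with $\xi$ a defect and $p\in\mathrm{dom}(\xi)$, and its *value* is $\xi(p)$. Every defect $\xi$ has a flag of value $0$. We fix one and call it $f_\xi$.

The table $\mathbf F$ uses role names that are different from those above. Its ports are the positions and flags. Its cells are the positions, the flags, and one more cell $\circ$. It has the following records, for all $g\in\mathbb Z_k$ and defects $\xi$:

- $\mathsf s_g$ sends each position $p$ to $p+g$ and each flag to itself;
- $\mathsf a_{\xi,g}$ sends each position to $\circ$, each flag $(\xi,p)$ to $p+g$, and every other flag to itself;
- $\mathsf j_\xi$ sends $f_\xi$ to $\circ$ and every other port to the set of all cells.

We extend each labeling $y$ to all cells by giving each flag its value and setting $y(\circ)=1$. Let $Q_y$ be $\mathbf F$ with the conjunct $\beta_{y(c)}(c)$ for every cell $c$.

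For $\lambda\in\{1,\dots,m\}^{\mathbb Z_k}$, drawn uniformly and independently of $\sigma$, the target $q_{\sigma,\lambda}$ is $\mathbf F$ with the following conjuncts: $\beta_b$ at each flag of value $b$, $\delta_\sigma$ at each position, and $\beta_1$ at $\circ$ and at each position $(j,\lambda_j)$. It is connected and unary, and its size is polynomial in $m$.

Call an example $(\mathcal A,a)$ *marked* if $\mathcal A,\mathcal O^*\models Q_y(a)$ for some labeling $y$ without an all-zero block. This notion does not depend on $\sigma$ or $\lambda$.

**Lemma 11.** *For each small example $(\mathcal A,a)$, the following holds with probability at least $1-2^{-m}-(1-\alpha)^k$: the example is marked iff $\mathcal A,\mathcal O^*\models q_{\sigma,\lambda}(a)$.*

For $z\in C$, let $y^z$ be the labeling with $z$ in block $0$ and $1^m$ in all other blocks. For $z\ne0$, let $\mathcal A_z$ be $Q_{y^z}$, which is a marked example.

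Let $\mathcal A^-$ have the same cells, with the same conjuncts, as $Q_{y^0}$. Its records are all $\mathsf s_g$ and one record $\mathsf o_f$ for each flag $f$. The record $\mathsf o_f$ sends $f$ to the set of cells whose label under $y^0$ differs from the value of $f$, and every other port to the set of all cells.

**Lemma 12.** *$\mathcal A^-$ is not marked. Under $\mathcal O^*$, every unary CQ that has the answer $x_0$ on all $\mathcal A_z$, $z\in C\setminus\{0\}$, also has it on $\mathcal A^-$.*

*Proof of Theorem 4.* Consider an adversary that answers a membership query with "yes" iff the example is marked. Given a hypothesis, it returns some $\mathcal A_z$ on which the hypothesis fails, or $\mathcal A^-$ if there is none. By Lemma 12, the hypothesis disagrees with markedness on the returned example. The signature, all targets, and all these counterexamples have size polynomial in $m$. A polynomial query learner therefore has a bound $b(m)$ on its total query size that is polynomial in $m$.

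Run the learner against the adversary for as long as it stays within $b(m)$. If it halts, treat its output as one more hypothesis. This run does not depend on $(\sigma,\lambda)$. It involves at most $b(m)+1$ examples, all of which are small when $m$ is large. By Lemma 11 and a union bound, some target agrees with markedness on all of them. For this target the adversary's answers are truthful. Yet the learner exceeds $b(m)$, fails to halt, or returns a wrong query. ∎

## 6 Outlook

Since $\mathcal O^*$ is a set of linear tuple-generating dependencies, Theorem 4 also rules out polynomial query learnability of CQs under such dependencies. We leave open whether Theorem 3 extends to qualified existential restrictions on right-hand sides, which the dialects of [9] admit. Our proof uses that an anonymous element has at most one successor per role. It would also be interesting to know whether CQs of bounded treewidth are polynomial time learnable under $\textit{DL-Lite}^{\mathcal H}$ ontologies.

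## A Proofs for Section 2

**Proof of Lemma 2.** The image is a connected subset of one anonymous tree, so it lies in the subtree below its topmost element $tR$. The ABox $\mathcal Z_{\mathcal A}$ contains an edge $R(c,d)$. The map $tRw\mapsto dw$ preserves types and edges, and it sends $tR$ to an individual. ∎

**Proof of Lemma 3.** Deletions preserve saturation and satisfiability, and they never create answers. An individual that could not be deleted when it was visited therefore cannot be deleted later. Since $\mathcal B$ is saturated, we also have:

> $(*)$ All elements of $\mathcal U_{\mathcal B}$ whose root is not $b$ occur in $\mathcal U_{\mathcal B-b}$, with the same types and the same edges between them.

So if an individual $b\notin Y$ were the root of no $h(x)$, then $\mathcal B-b$ would be positive. ∎

## B Proofs for Section 3

**Proof of Lemma 4.** By Sanov's theorem [16], the matrices $M_1=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $M_2=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a subgroup of $\mathrm{SL}_2(\mathbb Z)$. Sending the $j$-th role name to $M_1^jM_2M_1^{-j}$ thus embeds $\mathbb F$. Let $\eta_p$ be this embedding reduced modulo $p$.

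The matrix $M$ of a word $w\ne\varepsilon$ has entries of absolute value at most $3^{(2|\Sigma|+1)|w|}$. So $M-I$ has a nonzero entry of absolute value at most $2^{(4|\Sigma|+2)|w|}$. Every $p$ with $\eta_p(w)=1$ divides this entry. ∎

**Stems.** The *stem* of an element of a product of two universal models is obtained by removing the longest common suffix of its two words.

**Lemma 13.** *Let $\mathcal P$ be a product of two universal models and $Y$ a finite set of stems. Every homomorphism from $\mathcal P|_Y$ to a model of $\mathcal O$ extends to all elements whose stem is in $Y$.*

*Proof.* An element that is not a stem has the form $(t_1R,t_2R)$ and type $\tau_{R^-}$. Its only edges are the $R$-edge from $(t_1,t_2)$ and $S$-edges to elements $(t_1RS,t_2RS)$. We extend the homomorphism by induction on the length of the common suffix. The image of $(t_1,t_2)$ satisfies $\exists R$. Each of its $R$-successors satisfies $\tau_{R^-}$ and can serve as the image of $(t_1R,t_2R)$. ∎

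**Suitable primes.** We define three sets of words. They are used only in the analysis and depend on neither $p$ nor $W$.

- By Lemma 2, we can fix anchored homomorphisms $h_i:q_T\to\mathcal U_i$. Let $X_1$ be the set of words of the elements in their images. These images are closed under prefixes, so $X_1$ is prefix-closed and has at most $2n$ words, each of length less than $n$.
- For every atom $R(x,y)$ of $q_T$, read in either direction, run the following process, which resembles the construction of tree witnesses in [14]. Set $\ell(y)=R$. While there is an atom $S(y',y'')$ such that $\ell(y')$ is defined, $\ell(y')\neq\varepsilon$, and $\ell(y'')$ is undefined, take the first such atom in a fixed order and set $\ell(y'')=\ell(y')S\in\mathbb F$. Let $X_2$ collect all values from all runs. It has at most $2n\|q_T\|$ words, each of length at most $n$. Each step appends or removes one letter, so $X_2\cup\{\varepsilon\}$ is prefix-closed.
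- For each unbalanced component of $q_T$, choose a closed walk of length at most $2n$ whose label is not $\varepsilon$. Let $X_3$ be the set of these labels.

A prime $p$ is *suitable* if $\eta_p$ is injective on the set consisting of $\varepsilon$, all roles, and $X_1\cup X_2\cup X_3$. Applying Lemma 4 to $w^{-1}w'$ for all distinct $w,w'$ in this set shows that the number of unsuitable primes is polynomial in $\|q_T\|$ and $|\Sigma|$.

**Proof of Lemma 5.** If a triple $(d_1,d_2,\tau)$ has an $R$-successor, then $\exists R\in\tau$. Since $\tau$ is closed, $\mathcal D_W$ is saturated. Each $\tau$ is contained in the type of an element of $\mathcal U_1$ or $\mathcal U_2$.

Both $\mathcal C_i$ respect functionality, and the third component of an $R$-successor is determined by $R$ and its first two components. So $\mathcal D_W$ respects functionality. Since $\eta$ is injective on $\varepsilon$ and the roles, clouds have no loops or parallel edges, and they use only roles that are nonempty in $\mathcal U_i$. So $\mathcal C_1$ respects role disjointness, and hence so does $\mathcal D_W$. By (S), $\mathcal D_W$ is satisfiable.

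Now let $p$ be suitable. Define a map $\mu_i$ into $\mathcal C_i$ on the elements $aw$ of $\mathcal U_i$ with $w\in X_1$. Known elements are fixed. Any other element $aw$ has a unique exit $t=aw'R$ as a prefix, and we put $\mu_i(aw)=(t,\eta(w))$. This vertex exists because $w$ and $w'$ are distinct words of $X_1$. By construction, $\mu_i$ preserves edges.

Let $Y$ be the set of stems of the pairs $(h_1(x),h_2(x))$. By Lemma 13, it suffices to map $(\mathcal U_1\times\mathcal U_2)|_Y$ to $\mathcal D_W$, fixing $\bar a$. Let $d=(d_1,d_2)\in Y$.

- If some $d_i$ is known, map $d$ to the unique triple $(\mu_1(d_1),\mu_2(d_2),\tau)$. It admits all roles, and $\tau\supseteq\mathsf{tp}(d)$.
- Otherwise, the words of $d_1,d_2$ end in distinct roles $R_1,R_2$, and $\mathsf{tp}(d)=\tau_{R_1^-}\cap\tau_{R_2^-}$. Suppose that $d$ has an $S$-successor in $Y$. Then $S\in\{R_1^-,R_2^-\}$, since otherwise that successor would be $(d_1S,d_2S)$, which is not a stem. Hence $\tau_S\subseteq\mathsf{tp}(d)\subseteq\tau_S$. So the triple $(\mu_1(d_1),\mu_2(d_2),\mathsf{tp}(d))$ exists and admits every such $S$. Map $d$ to it.
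- If no $d_i$ is known and $d$ has no neighbor in $Y$, map it to a pair of individuals from $\mathcal Z_1$ and $\mathcal Z_2$ of types $\tau_{R_1^-}$ and $\tau_{R_2^-}$.

This map preserves all assertions. ∎

**Proof of Lemma 6.** Consider a round at whose start a non-floating component $K$ does not map to $\mathcal U_{\mathcal E_W}$ as required. We show that the round adds a new word from $X_2$ to $W$. This suffices, since $N>|X_2|$ and $\mathcal E_W$ only grows.

Let $\mathcal D$ be the minimized ABox of the round, and let $h:q_T\to\mathcal U_{\mathcal D}$. The set $h(K)$ contains an individual, as otherwise $K$ would map into one anonymous tree and be floating. Being connected, $h(K)$ contains the roots of all its elements. If all these roots were in $\mathcal E_W$, then $K$ would map to $\mathcal U_{\mathcal E_W}$ by $(*)$. So there are a variable $z$ of $K$ and an index $i$ such that $h(z)$ is an individual of $\mathcal D$ whose $i$-th coordinate lies in the cloud of an exit $aw$. The round adds the new word $w$, and it remains to prove $w\in X_2$.

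Obtain $\widehat{\mathcal C}$ from $\mathcal C_i$ by exhaustively giving a fresh $S$-successor to every vertex that has none, for all roles $S$. The projection from $\mathcal D$ to $\mathcal C_i$ extends to an edge-preserving map from $\mathcal U_{\mathcal D}$ to $\widehat{\mathcal C}$. Composing with $h$ gives an edge-preserving map $f:K\to\widehat{\mathcal C}$.

Define $\gamma(bv)=\eta(v)$ on known elements and $\gamma(t,g)=g$ on cloud vertices. Extend $\gamma$ to the fresh vertices so that
$$\gamma(d')=\gamma(d)\,\eta(S)\quad\text{for every edge }S(d,d')\text{ that does not join two individuals.}\tag{1}$$
The set $f(K)$ contains an individual of $\mathcal A_i$. This is clear if $K$ has an answer variable. Otherwise $K$ is unbalanced. If $f(K)$ contained no individual, then by (1), $\eta$ would send the word of $X_3$ chosen for $K$ to $1$, contrary to suitability.

Remove the individuals from $\widehat{\mathcal C}$, and let $\Delta$ be the connected component of $f(z)$ in what remains. It is joined to the individuals by a single edge $R(a,d)$. Let $\Delta^+$ be $\Delta$ together with $a$ and this edge. As $K$ is connected, it has an atom $R(x,y)$ with $f(x)=a$ and $f(y)=d$, and a walk from $y$ to $z$ that $f$ maps into $\Delta$.

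Every vertex of $\Delta^+$ has at most one successor per role. Write $a\cdot v$ for the endpoint of the walk in $\Delta^+$ that starts at $a$ and spells $v$, if there is one. Cancelling a factor $SS^-$ in $v$ does not change this endpoint, and $\gamma(a\cdot v)=\eta(v)$ by (1).

Let $\ell$ be the result of the process started at $R(x,y)$. We claim that $f(y')=a\cdot\ell(y')$ whenever $\ell(y')$ is defined. This holds for $y$. Suppose that $\ell(y'')$ is defined through $S(y',y'')$. Then $\ell(y')\ne\varepsilon$, so $\gamma(f(y'))\ne1$ by suitability, and thus $f(y')\in\Delta$. Hence $f(y'')$ is the $S$-successor of $f(y')$ in $\Delta^+$, which proves the claim.

In particular, no variable that is mapped into $\Delta$ receives the value $\varepsilon$. The process therefore reaches $z$ along the walk from $y$. By suitability, the prefixes of $\ell(z)$ have distinct $\eta$-values. So the walk from $a$ to $f(z)$ that spells $\ell(z)$ is a simple path.

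Finally, $\Delta^+$ is a tree of known elements to which clouds and fresh trees are attached, each by a single edge. Every simple path from $a$ into the cloud of $aw$ thus begins by spelling $w$. So $w$ is a prefix of $\ell(z)$, and $w\in X_2$. ∎

**Proof of Lemma 7.** Covers of satisfiable ABoxes are satisfiable by (S).

*Claim 1. All examples to be minimized are positive, and so are the final $\mathcal E\uplus\mathcal F_i$.*

Non-floating components map to $\mathcal U_{\mathcal E}$, and floating ones map to $\mathcal U_i$. So $\mathcal E\uplus\mathcal F_i$ is positive at the start. Suppose that it is positive at some stage. A floating component $K$ that does not map to $\mathcal U_{\mathcal E}$ then has a homomorphism $h$ to $\mathcal U_{\mathcal F_i}$. Let $\varphi$ be a potential of $K$.

The bijection $(a,g)w\mapsto(aw,g\,\eta_{p'}(w))$ identifies the universal model of $\mathcal F_i\times G_{p'}$ with the cover $\mathcal U_{\mathcal F_i}\times G_{p'}$. The map $x\mapsto(h(x),\eta_{p'}(\varphi(x)))$ is a homomorphism from $K$ to the latter. So the next example is positive, and Claim 1 follows by induction.

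*Claim 2. The final $\mathcal F_i$ is balanced.*

It has at most $n$ individuals and projects to each of the $N$ covers used. The label of any closed walk in it is therefore sent to $1$ by $\eta_{p'}$ for $N$ primes $p'$. By Lemma 4, all closed walks of length at most $2n$ have label $\varepsilon$.

*Claim 3. A floating component $K$ that maps to $\mathcal U_{\mathcal F_1}$ and to $\mathcal U_{\mathcal F_2}$ maps to $\mathcal U_{\mathcal E'}$.*

By Lemma 2, there are anchored homomorphisms $g_i:K\to\mathcal U_{\mathcal G_i}$, where $\mathcal G_i$ is a connected component of $\mathcal F_i'$. Fix a potential $\varphi$ of $K$. Each $\mathcal U_{\mathcal G_i}$ is balanced, so it has a potential $\varphi_i$ with $\varphi_i\circ g_i=\varphi$. The sets $V_i=\varphi_i(\mathsf{ind}(\mathcal G_i))$ are connected subsets of the Cayley tree of $\mathbb F$. We distinguish two cases.

First assume that some $v$ lies in $V_1\cap V_2$. For a variable $x$, let $(a_1u_1,a_2u_2)$ be the stem of $(g_1(x),g_2(x))$. Then $\varphi_1(a_1)u_1=\varphi_2(a_2)u_2$, and hence
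$$u_1u_2^{-1}=\bigl(\varphi_1(a_1)^{-1}v\bigr)\bigl(v^{-1}\varphi_2(a_2)\bigr)\in L_1L_2 .$$
The word $u_1u_2^{-1}$ is reduced because $u_1$ and $u_2$ have no common nonempty suffix. So $u_1,u_2\in W'$, and the stem belongs to $\mathcal E'$. Lemma 13 gives $K\to\mathcal U_{\mathcal E'}$.

Now assume that $V_1\cap V_2=\emptyset$. Then some edge from $v$ to $vS$ in the Cayley tree separates $V_1$, on the side of $v$, from $V_2$, on the side of $vS$. If $g_i(x)=aw$, then $w$ spells the shortest path from $\varphi_i(a)\in V_i$ to $\varphi(x)$. We map $K$ to the universal model of a single edge $S(c,d)$ as follows.

- If $\varphi(x)$ is on the side of $vS$, then the word of $g_1(x)$ ends in $Su$, where $u=(vS)^{-1}\varphi(x)$. Map $x$ to $du$.
- If $\varphi(x)$ is on the side of $v$, then the word of $g_2(x)$ ends in $S^-u$, where $u=v^{-1}\varphi(x)$. Map $x$ to $cu$.

These elements exist and have the types of $g_1(x)$ and $g_2(x)$, respectively. Atoms within one side are preserved because $\varphi$ is a potential. An atom between the sides has the form $S(x,y)$ with $\varphi(x)=v$, and is mapped to $S(c,d)$. So the map is a homomorphism.

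Since the $g_i$ are anchored, $\varphi(K)$ meets both sides, and so $K$ has an $S$-atom. Thus both $\mathcal Z_i$ have an $S$-edge, and so does $\mathcal E'$. By Lemma 1, $K\to\mathcal U_{\mathcal E'}$. This proves Claim 3.

By Claims 1 and 3, every floating component maps to $\mathcal U_{\mathcal E}$ or to $\mathcal U_{\mathcal E'}$. Hence $\mathcal E\uplus\mathcal E'$ is positive. ∎

## C Proofs for Section 4

**Proof of Theorem 2.** We use the sparse incomparability lemma [5]: for every finite digraph $H$ and every $s$, there is a finite digraph $H'$ without undirected cycles of length at most $s$ such that $H$ and $H'$ map to the same digraphs with at most $s$ vertices.

View digraphs as Boolean CQs. The adversary maintains a digraph $H$ that is not 2-colorable and is consistent with all answers so far, initially a triangle. It answers membership queries according to $H$. A correct learner eventually produces a CQ $q$, as a hypothesis or as its output.

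Choose $s\geq2$ larger than the number of vertices of $H$ and of every example so far. Then $H'$ is also consistent with all answers and is not 2-colorable. Moreover $H\not\to H'$, since the image would be a forest. So $q$ is inequivalent to at least one of $H$ and $H'$, and it cannot be the output. The adversary continues with that digraph and returns a counterexample. In this way it forces any number of equivalence queries. ∎

**Proof of Lemma 8.** Write the $i$-th hypothesis as $\mathcal H_i=\mathcal B_i\uplus\mathcal Z^i$, where $\mathcal Z^i$ is the part added in Step 1. By Lemma 3, and since answer individuals are images of answer variables, $\mathcal B_i$ has at most $n$ individuals.

By Definition 1 and Lemma 1, $\mathcal H_{i+1}$ maps to $\mathcal U_{\mathcal H_i}$ and to the universal model of the $i$-th counterexample. As $\mathcal H_i$ does not map to the latter, $\mathcal H_{i+1}$ is not isomorphic to $\mathcal H_i$. The set of role names in $\mathcal Z^i$ can only shrink, so it changes at most $|\Sigma|$ times.

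Consider a step with $\mathcal Z^{i+1}=\mathcal Z^i$. By Lemma 2, there is an anchored $f:\mathcal B_{i+1}\to\mathcal U_{\mathcal H_i}$. Suppose that some individual $b$ of $\mathcal B_i$ is not in its image. Then $b$ is not an answer individual, and the image contains no element with root $b$. By $(*)$, $\mathcal H_{i+1}\to\mathcal U_{\mathcal H_i-b}$. So $\mathcal H_i-b$ is positive, contradicting Lemma 3.

Thus $\mathcal B_{i+1}$ has at least as many individuals as $\mathcal B_i$. If the numbers are equal, then $f$ is a bijection between the individuals. It maps assertions to assertions because $\mathcal B_i$ is saturated, and it is not an isomorphism. So $\mathcal B_{i+1}$ has fewer assertions than $\mathcal B_i$. Each $\mathcal B_i$ has $O((|\Sigma|+1)n^2)$ assertions, and the bound follows. ∎

**Proof of Lemma 9.** If $\mathcal O$ contains $B_1\sqcap\dots\sqcap B_k\sqsubseteq\bot$ or $R\sqcap R\sqsubseteq\bot$, pose $B_1\sqcap\dots\sqcap B_k$ or $\exists R$, respectively, as a hypothesis. This ELIQ has no match in any model of $\mathcal O$, so any counterexample is positive.

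Otherwise, take the least prime $p$ such that $\eta_p$ is injective on $\varepsilon$ and the roles. It is polynomially bounded by Lemma 4. Form the ABox on $G_p$ with all concept assertions and all edges $R(g,g\,\eta_p(R))$. This is a model of $\mathcal O$ in which every ELIQ holds at every element, so it yields a positive example.

Doubling preserves satisfiability by (S). The projection from the universal model of the doubled ABox to that of the original ABox preserves types, and every edge lifts at each preimage of its start. Matches of ELIQs therefore lift, and doubling preserves positivity.

Let $\mathcal B_1,\mathcal B_2,\dots$ be the results of all minimizations outside $\mathsf{merge}$. By Lemma 3 and since $q_T$ is connected, each $\mathcal B_i$ is connected and has at most $n$ individuals. In particular, those without cycles are ELIQs.

There is an anchored $f:\mathcal B_{i+1}\to\mathcal U_{\mathcal B_i}$, which after a doubling we take to be the projection. As in the proof of Lemma 8, its image contains all individuals of $\mathcal B_i$. After a merge, $f$ is not an isomorphism onto $\mathcal B_i$, as before. After a doubling it is not one either, because the chosen cycle does not lift to a closed walk. The counting in the proof of Lemma 8 now bounds the length of the sequence. ∎

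## D Proofs for Section 5

**Proof of Lemma 10.** Consider the tree generated by $T(t)$ and its node $x\in\{0,1\}^m$. The path $\pi_i$ from $x$ first ascends to $x_1\cdots x_i$, at depth $i+2$. It ends at $t$ if $x_i=1$, and at the node of the empty string if $x_i=0$. It has no other endpoint.

Using these two nodes as $c_{i,1}$ and $c_{i,0}$ shows that $T$ implies $S_\sigma$. Clearly $T$ also implies $\Lambda$. On the other hand, $\Theta(t)$ fails in this tree, since it would require two equal strings of different parity. Finally, $\Theta$ implies $S_\sigma$, by setting $c_{i,0}=c_{i,1}=c_i$.

*Point 1.* In both $\mathcal U_{\beta_0}$ and $\mathcal U_{\beta_1}$, the only cell that satisfies $\Theta$ is $\theta$, and the only cell that satisfies $T$ is $t$. In $\mathcal U_{\beta_1}$, the only cell that satisfies $\Lambda$ is $t$. So $\beta_0\to\mathcal U_{\beta_1}$ would need a record $(\theta,t,t)$ in $\beta_1$, and $\beta_1\to\mathcal U_{\beta_0}$ would need a record $(\theta,t,\theta)$ in $\beta_0$. Neither exists.

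*Point 2.* By the implications above, both projections of the table of $\delta_\sigma$ extend to homomorphisms.

*Point 3.* Let $\mathcal A$ have $\nu\le2^{m/2-3}$ individuals. We first show that, with probability at least $1-2^{-m}$, every individual that satisfies $S_\sigma$ in $\mathcal U_{\mathcal A}$ satisfies $\Theta$ or $\Lambda$.

Let $v$ be an individual that satisfies neither. Then every $y$ with $r^{m+2}(v,y)$ is an individual. In any match of $S_\sigma(v)$, the variables $c_{i,b}$ are thus mapped to elements of depth at most $m+2$. There are at most $\nu\cdot9^{m+2}$ such elements, and hence $2^{O(m^2)}$ choices of $v$ and the $c_{i,b}$. Fix one choice, and put
$$J_j=\{x\in\{0,1\}^m\mid\mathcal U_{\mathcal A}\models\Gamma_j(v,c_{1,x_1},\dots,c_{m,x_m})\}.$$
Each $J_j$ is a union of at most $\nu$ subcubes, one for each witness $y$. Since $\Theta(v)$ fails, $J_0\cap J_1=\emptyset$.

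We count edges of the cube, in the style of [12]. Suppose that $J_0$ contains more than $3/4$ of the even strings. Its subcubes of dimension below $m/2$ cover at most $\nu2^{m/2}\le2^{m-3}$ strings, which is a quarter of the number of even strings. So more than half of the even strings have at least $m/2$ neighbors in $J_0$. Each odd string has $m$ neighbors, so $J_0$ contains at least a quarter of the odd strings, and $J_1$ contains at most $3/4$ of them.

Thus, for some $j$, the set $J_j$ contains at most $3/4$ of the strings of parity $j$. The fixed choice yields a match of $S_\sigma$ with probability at most $(3/4)^{m^3}$. A union bound gives the claim for large $m$.

Now assume that the claimed event occurs, and let $h$ be a match of $\delta_\sigma$ at an individual. It maps all cells to individuals, as the role names of the table do not occur in $\mathcal O^*$. So each of $h(\theta,t)$ and $h(t,\theta)$ satisfies $\Theta$ or $\Lambda$.

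- If $h(\theta,t)$ satisfies $\Theta$, then $c\mapsto h(c,t)$ yields a match of $\beta_0$.
- If $h(t,\theta)$ satisfies $\Theta$, then $c\mapsto h(t,c)$ yields a match of $\beta_1$.
- If both satisfy $\Lambda$, map $\theta,t,u,u'$ to $h(\theta,\theta),h(t,t),h(\theta,t),h(t,\theta)$. The record $(\theta,u,u')$ goes to the pairing of $(\theta,\theta,t)$ with $(\theta,t,\theta)$. Each of the other two records goes to its pairing with itself. This yields a match of $\beta_0$. ∎

**Proof of Lemma 11.** Suppose first that $(\mathcal A,a)$ is not marked and that the event of Lemma 10(3) occurs. In a match of $q_{\sigma,\lambda}$ at $a$, every position is mapped to an individual that satisfies $\beta_0$ or $\beta_1$, and each $(j,\lambda_j)$ to one that satisfies $\beta_1$. This gives a match of some $Q_y$ with a $1$ in every block, a contradiction.

Now suppose that $(\mathcal A,a)$ is marked, and fix a witness $y$. We show that $Q_y\subseteq_{\mathcal O^*}q_{\sigma,\lambda}$ with probability at least $1-(1-\alpha)^k$. View $\mathsf s_g$ and $\mathsf a_{\xi,0}$ as maps on cells that fix $\circ$. Both extend to endomorphisms of $\mathbf F$:

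- $\mathsf s_g$ sends $\mathsf s_{g'}$ to $\mathsf s_{g+g'}$ and $\mathsf a_{\xi,g'}$ to $\mathsf a_{\xi,g+g'}$, and it fixes each $\mathsf j_\xi$;
- $\mathsf a_{\xi,0}$ sends each $\mathsf s_{g'}$ to $\mathsf a_{\xi,0}$, and it sends $\mathsf a_{\xi',g'}$ and $\mathsf j_{\xi'}$ to $\mathsf j_{\xi'}$.

By Lemma 10(2), every cell of $Q_y$ satisfies $\delta_\sigma$. If $y$ extends a defect $\xi$, then $\mathsf a_{\xi,0}$ gives a match of $q_{\sigma,\lambda}$ for every $\lambda$.

Otherwise $y$ is valid. Some block $j_0$ is then a nonzero word $z\in C$, and all other blocks are $1^m$. The map $\mathsf s_{j_0-j}$ gives a match whenever $z_{\lambda_j}=1$. These are $k$ independent events, each of probability at least $\alpha$. ∎

**Proof of Lemma 12.** The CQs $\beta_b$ are connected and share no role names with $\mathbf F$. By Lemma 10(1), a cell of $\mathcal A^-$ therefore satisfies $\beta_b$ only if its label is $b$. So a match of $Q_y$ cannot send $\mathsf s_0$ to any $\mathsf o_f$, and must send it to some $\mathsf s_g$. Then $y$ is a shift of $y^0$ and has an all-zero block. Hence $\mathcal A^-$ is not marked.

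For the second statement, let $C^*=C\setminus\{0\}$. It suffices to construct a homomorphism from $\prod_{z\in C^*}\mathcal U_{\mathcal A_z}$ to $\mathcal U_{\mathcal A^-}$ that preserves the answer element.

A tuple $\bar g\in\mathbb Z_k^{C^*}$ partitions $C^*$ into at most $k$ classes on which it is constant. Call a class *rich* if for every column $i$ it contains a word $z$ with $z_i=0$. Some class is rich. Otherwise, each class has a column in which all its members are $1$. Since $\dim C>k$, some $z\in C^*$ vanishes on all these columns, and this $z$ belongs to no class.

Fix an order on $C^*$, and let $\chi(\bar g)=g_z$ for the first $z$ that lies in a rich class. Adding $g$ to all entries of $\bar g$ does not change the partition, so it adds $g$ to $\chi(\bar g)$.

*Cells.* For a tuple $\bar c=(c_z)_z$ of cells, define a cell $\psi(\bar c)$ of $\mathcal A^-$ by the first rule that applies.

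1. If some $c_z$ is $\circ$, take $\circ$.
2. If there is a column $i$ with $c_z=(g_z,i)$ for all $z$, take $(\chi(\bar g),i)$.
3. If exactly one distinct flag $f$ occurs in $\bar c$, take $f$ when all $y^z(c_z)$ equal the value of $f$. Otherwise take a cell whose label differs from that value.
4. Take a cell whose label is $y^z(c_z)$ for some $z$.

In each case,
$$y^0(\psi(\bar c))=y^z(c_z)\quad\text{for some }z\in C^*.\tag{2}$$
For Rule 2, choose $z$ from the rich class that defines $\chi(\bar g)$, with $z_i=0$. For the other rules, (2) is immediate.

*Records.* For a tuple $(\rho_z)_z$ of records, we need a record of $\mathcal A^-$ that contains $\psi(\bar c)$ at port $o$ for all ports $o$ and all $\bar c\in\prod_z\rho_z(o)$. There are four cases.

- Some $\rho_z$ is $\mathsf j_\xi$. All tuples at port $f_\xi$ are sent to $\circ$, whose label is $1$. Take $\mathsf o_{f_\xi}$.
- Every $\rho_z$ has the form $\mathsf s_{g_z}$. By Rules 2 and 3, we can take $\mathsf s_{\chi(\bar g)}$.
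- Every $\rho_z$ has the form $\mathsf a_{\xi,g_z}$, for the same $\xi$. The tuple at port $(\xi,p)$ is sent to $p+\chi(\bar g)$. Shifts of $y^0$ are valid, so $y^0(p+\chi(\bar g))\ne\xi(p)$ for some $p$. Take $\mathsf o_{(\xi,p)}$.
- Otherwise, some $\rho_z$ is $\mathsf a_{\xi,g}$, and some other entry sends all flags of $\xi$ to themselves. Shifts of $y^z$ are valid, so $y^z(p+g)\neq\xi(p)$ for some $p$. The tuple at port $f=(\xi,p)$ contains $f$ and apart from that only positions. Rule 3 sends it to a cell whose label differs from the value of $f$. Take $\mathsf o_f$.

*Remaining elements.* Consider the tuples whose $z$-th entry lies, for every $z$, in the copy of $\mathcal U_{\beta_0}$ or $\mathcal U_{\beta_1}$ attached to $c_z$. Project all of them to one coordinate $z$ given by (2), and identify the copy in that coordinate with the copy attached to $\psi(\bar c)$. Send the tuple of answer elements to $x_0$. All other tuples occur in no role assertion and satisfy no concept name, so they can be mapped arbitrarily. The resulting map is a homomorphism. ∎
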